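# Small Batch-Normalization Offsets Cost Exponential Width in Piecewise-Affine Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi et al. (2026) showed that small offsets of the switching hyperplanes guarantee many affine regions for a batch-normalized (BN) layer in an $\ell_\infty$ window around the batch centroid. We show that this guarantee cannot be strengthened to one about approximation, and we determine the loss. Fix a dimension $d\ge2$, a window radius $r$ and $\lambda<1$. If all $n$ switching hyperplanes have normalized offset at most $\lambda r$, then every affine readout of the layer is at $L^q$ distance at least $c(\log n)^{-1-1/q}$ from a single ReLU neuron with offset strictly between $\lambda r$ and $r$. No bound on the weights is assumed, and this order is attained when $\lambda>1/\sqrt d$. If $m$ hyperplanes may have larger offsets, the worst-case uniform error on Lipschitz functions is at least $c/\max\{\log n,(m\log m)^{1/d}\}$. In the same range of $\lambda$ this is sharp up to the logarithm of $m$. For $\lambda<1/\sqrt d$, layers with offsets at most $\lambda r$ are not universal. The main tool is an inequality that controls cancellation among arbitrarily large output weights at a cost polynomial in the width.

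## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) ties the switching hyperplanes of a continuous piecewise-affine (CPA) layer to the data. Qi, Wei, Yu, Shen, Murino and Beyan (2026) made this quantitative. They express the position of each hyperplane through a standardized offset from the batch centroid, and they prove that small offsets force hyperplanes to cut a window around the centroid and to intersect inside it. The result is a lower bound on the local number of affine regions. Their experiments find smaller offsets and larger counts with BN than without it.

Region counts are commonly read as a measure of expressive power. It is therefore natural to hope for a stronger form of their result, in which the additional regions also give good approximation on the window. We ask:

> *How well can a layer approximate functions on the window while its offsets stay in the range where the region count is guaranteed?*

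The main obstacle to a lower bound is cancellation. The offset conditions restrict neither the output weights nor the distances between hyperplanes. Nearly coincident neurons with huge weights of opposite signs can produce functions that resemble no single neuron. Hence it is not enough to show that each permitted neuron is almost uncorrelated with the target.

Fix $0<\lambda<1$. Call a hyperplane *inner* if its normalized offset is at most $\lambda$ times the window radius, and *outer* otherwise. We obtain four results.

- **A polynomial bound on cancellation.** Smooth averages of the output weights of an $n$-neuron layer are bounded by $Cn^4$ times the $L^1$ norm of the function it computes on the window (Lemma 1).

- **An exponential cost for one outer neuron.** With $n$ inner hyperplanes, a single outer neuron that cuts the window can be approximated in $L^q$ only to order $(\log n)^{-1-1/q}$ (Theorem 3). Uniform error $1/k$ thus needs $e^{ck}$ neurons. This holds for every fixed $\lambda<1$, already in the plane.

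- **A lower bound from the offset distribution.** With $m$ outer hyperplanes among $n$, the worst-case error on Lipschitz functions is at least $c/\max\{\log n,(m\log m)^{1/d}\}$ (Theorem 4). For this purpose, $n$ inner hyperplanes are worth at most about $(\log n)^d$ unrestricted ones.

- **Sharpness.** For $\lambda>1/\sqrt d$, a construction matches the first bound up to constants and the second up to $(\log m)^{1/d}$ (Theorem 7). For $\lambda<1/\sqrt d$, and under the intersection condition of Qi et al. with any fixed margin, universality fails (Corollary 9).

Section 2 places these results in the literature and Section 3 fixes the setting. Section 4 contains the statements and proofs. Sections 5–7 cover their interpretation and scope.

## 2 Related Work

### 2.1 Batch Normalization and Affine Regions

Region counts were studied in the worst case by Montúfar et al. (2014) and at random initialization by Hanin and Rolnick (2019). Balestriero and Baraniuk (2022) observed that BN with zero shift makes the ReLU hyperplanes of a layer pass through the batch centroid. Qi et al. (2026), the closest work to ours, extended this to learned shifts and derived exact local counts. They make no approximation claim, and our results are consistent with theirs.

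### 2.2 Approximation by Shallow Networks

With unrestricted offsets, $n$ ReLU neurons approximate Lipschitz functions on a ball with uniform error $O(n^{-1/d})$, and the worst-case error is at least $c(n\log n)^{-1/d}$ (Yang and Zhou, 2023, Corollary 2.4 and the discussion after it). The counting step in our Theorem 4 is the sign-pattern method of Warren (1968).

The exponential width bounds of Eldan and Shamir (2016) and Daniely (2017) are exponential in the dimension, and the latter assumes bounded weights. Yehudai and Shamir (2019) showed that random features approximate a single neuron poorly in high dimension. In our setting the dimension is fixed, the neurons may be chosen after seeing the target, and the weights are arbitrary.

### 2.3 Tomography with Incomplete Data

The Laplacian of a shallow ReLU network is a sum of measures on hyperplanes, which connects it to the Radon transform (Ongie et al., 2020). Restricting the offsets corresponds to the interior problem of tomography. Its nonuniqueness for concentric balls is classical (Natterer, 1986), and Proposition 8 is a translation of that fact. Hägg (2026) characterized nonuniqueness in the plane and found the threshold $1/\sqrt2$ for concentric squares. By duality, this gives the universality threshold for $d=2$. We need width estimates in every dimension and prove them directly, using a damped mean-value formula in the style of Carleman (see Aizenberg, 1993).

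It is also known that singularities along unobserved hyperplanes are invisible (Quinto, 1993), and that analytic smoothing causes exponential instability (Koch, Rüland and Salo, 2021). Gaussian wave packets are a standard tool for such statements. For networks, these arguments force the *weights* to be large. Lemma 1 is the new step that forces the *width* to be large.

## 3 Preliminaries and Geometric Framework

### 3.1 Offsets of a BN layer

**Switching hyperplanes.** Fix a reference batch in $\mathbb R^d$, $d\ge2$, with centroid $\bar u$, covariance $\Sigma$ and largest coordinate standard deviation $s_{\max}$. A BN neuron with weight $w\ne0$, scale $\gamma\neq0$ and shift $\beta$ has pre-activation
$$\gamma\,\frac{\langle w,u-\bar u\rangle}{\sqrt{v+\varepsilon}}+\beta,\qquad v=w^\top\Sigma w.$$
Each breakpoint $\tau$ of the activation gives the hyperplane $\langle w,u-\bar u\rangle=\delta\sqrt{v+\varepsilon}$, where $\delta=(\tau-\beta)/\gamma$. Its *normalized offset* is $|\delta|\sqrt{v+\varepsilon}/\|w\|_1$, which is its $\ell_\infty$ distance from $\bar u$.

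**The two certificates.** Let $r$ be the window radius. Qi et al. (2026, Propositions 6 and 7) certify cuts and intersections by conditions that we state with a margin $\lambda<1$. The cut condition is
$$|\delta|\bigl(s_{\max}^2+\varepsilon/\|w\|_1^2\bigr)^{1/2}\le\lambda r.\tag{C1}$$
Since $v\le s_{\max}^2\|w\|_1^2$, it implies that the hyperplane is inner. For the intersection condition, write a set of at most $d$ hyperplanes as $\widehat W(u-\bar u)=\widehat s$, where the rows of $\widehat W$ are independent and have unit $\ell_1$ norm. The condition is
$$\|\widehat s\|_2\le\lambda r\,\sigma_{\min}(\widehat W).\tag{C2}$$

### 3.2 Function classes

After the substitution $x=(u-\bar u)/r$, the window is $B=[-1,1]^d$. For $p=(w,t)$ with $w\ne0$, put
$$\sigma_p(x)=(\langle w,x\rangle-t)_+,\qquad H_p=\{x:\langle w,x\rangle=t\},\qquad \Delta(p)=\Delta(H_p)=\frac{|t|}{\|w\|_1}.$$
Thus $H_p$ cuts the window if $\Delta(p)<1$, and it is inner if $\Delta(p)\le\lambda$. A *network with $n$ neurons* is a function
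$$g=g_0+\sum_{j=1}^n c_j\sigma_{p_j},\qquad g_0\text{ affine},\quad c_j\in\mathbb R.\tag{1}$$
Let $\mathcal G_n(\lambda)$ be the set of such networks with all hyperplanes inner. Let $\mathcal G_{n,m}(\lambda)$ be the set with at most $m$ outer hyperplanes.

An affine readout of a CPA layer with $n$ switching hyperplanes has the form (1), with the same hyperplanes. Conversely, for any reference batch, a ReLU BN layer of width $n+2$ realizes any member of $\mathcal G_n(\lambda)$ using only inner hyperplanes. The shifts $\beta$ set the offsets, and two neurons with offset zero give the linear part.

Norms of functions are taken on $B$ unless stated otherwise, and $|\cdot|$ is the Euclidean norm. The constants $c,C>0$ may change from line to line. They depend only on $d$, $\lambda$ and the fixed data of the statement, and never on $n$, $m$, $k$ or $g$.

### 3.3 Testing against a Laplacian

Write $\nabla^2$ for the Laplacian. For a $C^3$ function $\psi$ supported in $B$, let $\mathcal R\psi(p)=|w|\int_{H_p}\psi$. Integration by parts gives, for $g$ as in (1),
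$$\int g\,\nabla^2\psi=\sum_j c_j\,\mathcal R\psi(p_j).\tag{2}$$
We have $\mathcal R\psi(ap)=|a|\,\mathcal R\psi(p)$ for $a\ne0$. Writing $H_p$ as a graph over a coordinate hyperplane shows that, on compact subsets of $\{w\neq0\}$, the derivatives of $\mathcal R\psi$ of order at most three are bounded by $C\|\psi\|_{C^3}$.

## 4 Approximation under Small Offsets

Sections 4.1 and 4.2 develop the tools, and Sections 4.3 and 4.4 prove the lower bounds. Section 4.5 gives the matching construction. Section 4.6 treats the cases in which no width suffices.

### 4.1 Cancellation among output weights

**Lemma 1 (Coefficient inequality).** *Let $0<\lambda<1$. Let $\varphi$ be a $C^2$ function on $\{(w,t):w\ne0\}$ such that $\varphi(ap)=|a|\varphi(p)$ for $a\ne0$, and $\varphi(p)=0$ when $\Delta(p)\ge\lambda$. Let $\|\varphi\|_{C^2}$ be the largest modulus of its derivatives of order at most two on $\{\|w\|_1=1\}$. Then every network (1), with arbitrary offsets and weights, satisfies*
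$$\Bigl|\sum_{j=1}^n c_j\varphi(p_j)\Bigr|\le C\,n^4\,\|\varphi\|_{C^2}\,\|g\|_{L^1}.$$

The proof finds a thin tube in which the hyperplanes do not meet, and in which their spacing controls the distance between their parameters.

*Proof.* **Step 1: reduction to one diagonal.** Put $\eta=(1-\lambda)/8$. The cones
$$\{w:|\langle w,\omega\rangle|>(1-\eta)\|w\|_1\},\qquad\omega\in\{\pm1\}^d,$$
form an open cover of projective space. By a fixed smooth partition of unity, we may assume that $\varphi$ vanishes outside the cone of one $\omega$.

Call a neuron *parallel* if $\langle w_j,\omega\rangle=0$; for these, $\varphi(p_j)=0$. Rescale every other $p_j$ so that $\langle w_j,\omega\rangle=1$, adjust $c_j$ accordingly, and merge equal parameters. Since $\sigma_{ap}-|a|\sigma_p$ is affine, this preserves both the form (1) and the sum to be estimated. Now $\varphi(p_j)\neq0$ implies $1\le\|w_j\|_1\le(1-\eta)^{-1}$.

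Let $\Phi$ be $\varphi$ times a fixed smooth function of $w$ that equals one for $1\le\|w\|_1\le2$ and is supported in $\{1/2<\|w\|_1<3\}$. Then $\Phi$ is $C^2$ on $\mathbb R^{d+1}$ and vanishes near $\{w=0\}$. Also $\Phi(p_j)=\varphi(p_j)$ for all $j$, and the Hessian $D^2\Phi$ is bounded by $C\|\varphi\|_{C^2}$.

**Step 2: choice of a tube.** For any $p=(w,t)\in\mathbb R^{d+1}$, write $\ell_p(y)=t-\langle w,y\rangle$. The line $s\mapsto y+s\omega$ meets a nonparallel hyperplane $H_{p_j}$ at $s=\ell_{p_j}(y)$. Introduce two auxiliary points $p_\pm=(0,\pm(1-2\eta))$.

Let $\mathcal V$ consist of the parallel $p_j$, together with all differences of distinct points among $p_\pm$ and the nonparallel $p_j$. It contains at most $(n+2)^2$ vectors, all nonzero. Put
$$\kappa=\frac{\eta}{32d(n+2)^2},$$
choose $y_0$ uniformly in $[-\eta,\eta]^d$, and let $Y=y_0+[-\kappa,\kappa]^d$.

For each $p=(w,t)\in\mathcal V$,
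$$\mathbb P\bigl(|\ell_p(y_0)|<2\kappa\|p\|_1\bigr)\le 8d\kappa/\eta.$$
Indeed, if $\|w\|_1\le\|p\|_1/4$, then $|\ell_p(y_0)|\ge\|p\|_1/2$ always. Otherwise some $|w_i|\ge\|p\|_1/(4d)$, and the bound follows by conditioning on the other coordinates of $y_0$. Hence, with probability at least $3/4$,
$$|\ell_p(y)|\ge\kappa\|p\|_1\qquad\text{for all }p\in\mathcal V,\ y\in Y.\tag{3}$$

The points $y+s\omega$ with $y\in Y$ and $|s|\le1-2\eta$ lie in $B$. A uniform point of the random cube $Y$ has density at most $(2\eta)^{-d}$. By Markov's inequality, with probability at least $1/2$,
$$\frac1{\operatorname{vol}Y}\int_Y\int_{|s|\le1-2\eta}|g(y+s\omega)|\,ds\,dy\le4(2\eta)^{-d}\|g\|_{L^1}.\tag{4}$$
Fix a cube $Y$ satisfying (3) and (4).

**Step 3: a path through the parameters.** By (3), no parallel hyperplane meets $Y$. Moreover, the order of the numbers $\ell_{p_\pm}(y)$ and $\ell_{p_j}(y)$, for nonparallel $j$, is the same for all $y\in Y$. Relabel so that
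$$p_0=p_-,\ p_1,\dots,p_J,\ p_{J+1}=p_+$$
lists the points from $p_-$ to $p_+$ in this order. The list contains every neuron with $\varphi(p_j)\ne0$, because such a neuron has
$$|\ell_{p_j}(y)|\le\frac{\lambda+2\eta}{1-\eta}<1-2\eta.$$

Let $p(\tau)$, $0\le\tau\le J+1$, be the polygonal path with $p(i)=p_i$. For $\tau\in[i,i+1]$ and $y\in Y$, the points $y+\ell_{p(\tau)}(y)\omega$ lie weakly on a fixed side of every hyperplane of $g$. On these points $g$ therefore agrees with one affine function $A_i$. Let $S_i$ be its derivative in direction $\omega$. Then $S_i-S_{i-1}=c_i$, and
$$g\bigl(y+\ell_{p(\tau)}(y)\omega\bigr)=A_i(y)+S_i\,\ell_{p(\tau)}(y).\tag{5}$$
The right side is affine in $y$, so it equals $\ell_{V(\tau)}(y)$ for a unique $V(\tau)\in\mathbb R^{d+1}$. The path $V$ is continuous because the left side is, and $V'=S_ip'$ on $(i,i+1)$.

**Step 4: summation and integration by parts.** Both $\Phi$ and $\nabla\Phi$ vanish at $p_\pm$. Thus
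$$\sum_{i=1}^Jc_i\Phi(p_i)=-\sum_{i=0}^JS_i\bigl(\Phi(p_{i+1})-\Phi(p_i)\bigr)
=-\int\langle\nabla\Phi(p),V'\rangle\,d\tau=\int\langle D^2\Phi(p)\,p',V\rangle\,d\tau.$$
Equivalence of norms on affine functions, after rescaling $Y$ to a unit cube, gives
$$\|V(\tau)\|_1\le\frac{C}{\kappa\operatorname{vol}Y}\int_Y|\ell_{V(\tau)}(y)|\,dy.$$
By (3), $\|p'(\tau)\|_1\le\kappa^{-1}\partial_\tau\ell_{p(\tau)}(y)$ for every $y\in Y$. Insert these two bounds, use (5), and substitute $s=\ell_{p(\tau)}(y)$ for each fixed $y$. The sum is then at most $C\kappa^{-2}\|\varphi\|_{C^2}$ times the left side of (4). Since $\kappa^{-2}\le Cn^4$, the lemma follows. ∎

### 4.2 Test functions that inner neurons cannot see

Fix a hyperplane $H_0$ and a number $\lambda'$ with $\lambda<\lambda'<\Delta(H_0)<1$. Let $e$ be a unit normal of $H_0$, and let $x_0\in H_0\cap\operatorname{int}B$. Let $\mathcal K$ be a compact set of hyperplanes that contains all those with $\Delta\le\lambda'$ and does not contain $H_0$.

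For $k\ge1$ and $z,\nu\in\mathbb R^d$, put
$$G_{z,\nu}(x)=\exp\bigl(-\tfrac k2|x-z|^2+\mathrm ik\langle\nu,x-z\rangle\bigr).$$
For a hyperplane $H$ with unit normal $\theta$, Gaussian integration gives
$$\Bigl|\int_HG_{z,\nu}\Bigr|=\Bigl(\frac{2\pi}k\Bigr)^{(d-1)/2}\exp\Bigl(-\frac k2\bigl[\operatorname{dist}(z,H)^2+|\nu|^2-\langle\nu,\theta\rangle^2\bigr]\Bigr).\tag{6}$$
At $z=x_0$ and $\nu=\pm e$, the bracket vanishes only for $H=H_0$. By compactness there is $\rho\in(0,1/2)$ such that the bracket is at least $c$ whenever $H\in\mathcal K$ and
$$|z-x_0|\le\rho,\qquad\min\{|\nu-e|,|\nu+e|\}\le\rho.\tag{7}$$
Decrease $\rho$ so that the function
$$\chi(x)=\Bigl(1-\frac{|x-x_0|^2}{4\rho^2}\Bigr)_+^4$$
is supported in $B$. A *packet* is a real function $\Psi=\int G_{z,\nu}\,d\mu(z,\nu)$, where $\mu$ is a positive measure of mass at most $k^d$ on the set (7).

Finally, fix a smooth function $\upsilon$ on the space of hyperplanes that equals one where $\Delta\le\lambda$ and zero where $\Delta\ge\lambda'$.

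**Lemma 2 (Inner neurons contribute exponentially little).** *If $\Psi$ is a packet, then $\psi=\chi\Psi$ satisfies*
$$\|\psi\|_{C^3}\le Ck^{d+3},\qquad\Bigl|\int_H\psi\Bigr|\le Ce^{-ck}\quad(H\in\mathcal K).\tag{8}$$
*For every $\psi$ supported in $B$ that satisfies (8), and every network (1),*
$$\Bigl|\int g\,\nabla^2\psi-\sum_{j:\,\Delta(p_j)>\lambda}c_j\bigl(1-\upsilon(H_{p_j})\bigr)\mathcal R\psi(p_j)\Bigr|\le Cn^4e^{-ck}\|g\|_{L^1}.\tag{9}$$

*Proof.* The first bound in (8) follows by differentiation. For the second, let $\widetilde\chi$ be the polynomial obtained by omitting the positive part in $\chi$. The two functions differ only where $|x-z|\ge\rho$, so
$$\int_H|(\chi-\widetilde\chi)G_{z,\nu}|\le Ce^{-ck}.$$
On completing the square, $\int_H\widetilde\chi G_{z,\nu}$ equals $\int_HG_{z,\nu}$ times the expectation of $\widetilde\chi$ at a Gaussian vector with bounded complex mean and covariance at most $I/k$. This expectation is bounded. Apply (6) and integrate over $\mu$.

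By (2), the left side of (9) is $|\sum_jc_j\varphi(p_j)|$ with $\varphi=\upsilon\,\mathcal R\psi$. On $\{1/2\le\|w\|_1\le3\}$, the function $\varphi$ is bounded by $Ce^{-ck}$, and its derivatives up to order three are bounded by $Ck^{d+3}$. Multiply by a cutoff in $w$ and use the interpolation inequality
$$\|F\|_{C^2}\le C\|F\|_\infty^{1/3}\|F\|_{C^3}^{2/3}.$$
This gives $\|\varphi\|_{C^2}\le Ce^{-ck}$ with a smaller $c$. Lemma 1, applied with $\lambda'$, gives (9). ∎

### 4.3 The cost of one outer neuron

**Theorem 3 (Exponential width).** *Let $0<\lambda<1$ and $1\le q\le\infty$. Let $f$ be a fixed network with distinct hyperplanes and nonzero coefficients, at least one of whose hyperplanes has offset in $(\lambda,1)$. Then for all $n\ge2$,*
$$\inf_{g\in\mathcal G_n(\lambda)}\|f-g\|_{L^q}\ge c\,(\log n)^{-1-1/q}.$$
*In particular, this holds for $f(x)=(x_1-t)_+$ with $\lambda<t<1$.*

*Proof.* Let $H_0$ be such a hyperplane of $f$, and include the other hyperplanes of $f$ in $\mathcal K$. Write $x=x_0+se+x'$ with $x'\perp e$.

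Let $h(u)=\int e^{\mathrm i\nu u}\vartheta(\nu)\,d\nu$, where $\vartheta$ is a smooth even probability density on $\mathbb R$ supported within $\rho$ of $\pm1$. Then $h$ is a real Schwartz function with $h(0)=1$. Fix a smooth probability density on $e^\perp$ supported in $\{|x'|\le\rho\}$, and let $P_k$ be its convolution with the Gaussian density of covariance $I/k$. The function
$$\Psi(x)=h(ks)\,e^{-ks^2/2}\,P_k(x')$$
is a packet whose measure has mass $(k/2\pi)^{(d-1)/2}$. Put $\psi=\chi\Psi$.

As $k\to\infty$, $\int_{H_0}\psi$ tends to a positive limit. By (2) and (8), $|\int f\nabla^2\psi|\ge c_0>0$ for large $k$. The derivatives of $P_k$ are bounded uniformly in $k$, so
$$|\nabla^2\psi(x)|\le Ck^2(1+k|s|)^{-2}.$$
For the exponent $q'$ conjugate to $q$, this gives $\|\nabla^2\psi\|_{L^{q'}}\le Ck^{2-1/q'}=Ck^{1+1/q}$.

Let $g\in\mathcal G_n(\lambda)$. We may assume $\|f-g\|_{L^q}\le1$, so that $\|g\|_{L^1}\le C$. The sum in (9) is empty, and Hölder's inequality yields
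$$c_0\le Ck^{1+1/q}\|f-g\|_{L^q}+Cn^4e^{-ck}.$$
Take $k=C_1\log n$ with $C_1$ large enough that the last term is at most $c_0/2$. ∎

**Remark 1 (A dichotomy).** If $f$ has no hyperplane with offset in $(\lambda,1)$, then its outer neurons are affine on $B$, and $f$ is represented exactly with inner hyperplanes. Every shallow network is therefore either represented exactly or approximated at best at a logarithmic rate.

### 4.4 The role of the offset distribution

The target of Theorem 3 becomes easy once a few outer neurons are allowed. The next result covers all mixtures of inner and outer neurons. Define
$$E_{n,m}(\lambda)=\sup_{f\ 1\text{-Lipschitz}}\ \inf_{g\in\mathcal G_{n,m}(\lambda)}\|f-g\|_{L^\infty}.$$
We use the theorem of Warren (1968, Theorem 3): $K$ real polynomials of degree at most $D$ in $v\le K$ variables realize at most $(4eDK/v)^v$ sign vectors in $\{\pm1\}^K$.

**Theorem 4 (Inner and outer hyperplanes).** *For $0<\lambda<1$ and $2\le m\le n$,*
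$$E_{n,m}(\lambda)\ge\frac{c}{\max\{\log n,\ (m\log m)^{1/d}\}}.$$

*Proof.* **Step 1: localized tests.** Use Section 4.2 with $H_0=\{x_1=(1+\lambda)/2\}$. Let $h(u)=\int e^{\mathrm i\langle\nu,u\rangle}\vartheta(\nu)\,d\nu$, where $\vartheta$ is now a smooth even probability density on $\mathbb R^d$ supported within $\rho$ of $\pm e$. Then $h$ is a real Schwartz function and $\nabla^2h(0)<0$. For $|z-x_0|\le\rho$,
$$\Psi_z(x)=h(k(x-z))\,e^{-k|x-z|^2/2}$$
is a packet. The first and second derivatives of $\chi(x)e^{-k|x-z|^2/2}$ are $O(\sqrt k)$ and $O(k)$. Hence, with $u=k(x-z)$,
$$\nabla^2(\chi\Psi_z)(x)=k^2\Bigl[\chi(z)\nabla^2h(u)+O\bigl(k^{-1/2}(1+|u|)^{-d-1}\bigr)\Bigr],\tag{10}$$
where $\chi(z)\ge(3/4)^4$.

The function $\Psi_z$ is entire and is bounded by $e^{Ck}$ on the complex polydisc of radius $4$. By Cauchy's estimates, a Taylor polynomial $T_z$ of degree at most $Ck$ satisfies $\|\Psi_z-T_z\|_{C^3(B)}\le e^{-k}$. Put $\psi_z=\chi T_z$. It satisfies (8), and it satisfies (10) up to an additive error $Ce^{-k}$. In particular,
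$$\|\nabla^2\psi_z\|_{L^1}\le Ck^{2-d}.\tag{11}$$

**Step 2: targets.** Fix a nonzero, nonnegative $1$-Lipschitz function $b$ supported in a ball about $0$, of radius at most one, on which $\nabla^2h<0$. For a constant $A>2$, let $Z$ be the set of points of $(A/k)\mathbb Z^d$ within $\rho$ of $x_0$. For $\omega\in\{\pm1\}^Z$, set
$$f_\omega(x)=-\frac1k\sum_{z\in Z}\omega_z\,b(k(x-z)).$$
The summands have disjoint supports, so $f_\omega$ is $1$-Lipschitz. Separating the term with index $z$ and using (10) gives
$$\omega_z\int f_\omega\nabla^2\psi_z\ge k^{1-d}\bigl(c-Ck^{-1/2}-CA^{-d-1}\bigr)\ge c_0k^{1-d}\tag{12}$$
for a sufficiently large fixed $A$ and all large $k$. The number $K=\#Z$ is of order $k^d$.

**Step 3: outer neurons give polynomials.** Describe a hyperplane $H$ by a unit normal $\theta$ and its signed distance $s$ from $x_0$. We claim that
$$\int_H\psi_z=(4\rho^2-s^2)_+^{(d-1)/2}\,Q_z(\theta,s)\tag{13}$$
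for a polynomial $Q_z$ of degree at most $Ck$.

On its supporting ball, $\psi_z$ is a linear combination of powers $\langle a,x-x_0\rangle^j$ with $j\le Ck$. Parametrize the section by
$$x=x_0+s\theta+\sqrt{4\rho^2-s^2}\,y,\qquad y\perp\theta,\quad|y|\le1.$$
Odd powers of $\langle a,y\rangle$ integrate to zero. The integral of $\langle a,y\rangle^{2i}$ is a constant times $(|a|^2-\langle a,\theta\rangle^2)^i$. The binomial expansion now gives (13).

For $g\in\mathcal G_{n,m}(\lambda)$ and $\psi=\psi_z$, the sum in (9) therefore has the form
$$\sum_{j=1}^m\widetilde c_j\,Q_z(\theta_j,s_j),\tag{14}$$
where $\widetilde c_j,\theta_j,s_j$ do not depend on $z$. These are $K$ polynomials of degree at most $Ck$ in $(d+2)m$ variables.

**Step 4: counting.** Take $k=C_1\max\{\log n,(m\log m)^{1/d}\}$ with $C_1$ large. Suppose that for every $\omega$ some $g\in\mathcal G_{n,m}(\lambda)$ has $\|f_\omega-g\|_{L^\infty}\le c_1/k$. If $c_1$ is small, (11) and (12) give
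$$\omega_z\int g\nabla^2\psi_z\ge\tfrac12c_0k^{1-d}\qquad(z\in Z).$$
Since $\|g\|_{L^1}\le C$ and $k\ge C_1\log n$, the right side of (9) is at most $c_0k^{1-d}/4$. Hence the polynomials (14) realize the sign vector $\omega$.

All $2^K$ sign vectors thus occur. For large $C_1$ we have $K\ge(d+2)m$, and Warren's theorem gives $k^d\le Cm\log k$. This contradicts the choice of $k$ when $C_1$ is large. Therefore $E_{n,m}(\lambda)\ge c_1/k$. ∎

### 4.5 A matching construction

We will write polynomials as averages of ridge functions whose profiles are exponentially small at outer offsets. This requires a suitable closed curve of directions.

**Lemma 5 (A curve of directions).** *Let $\lambda>1/\sqrt d$. There exist a nonzero $\mathbb R^d$-valued trigonometric polynomial $\theta$, of some degree $M$, and nonnegative trigonometric polynomials $a_+,a_-$, such that $a_+-a_-$ has no frequency in $[-2M,2M]$ and*
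$$\int_0^{2\pi}(a_+-\lambda^2a_-)\,\|\theta\|_1^2\,d\alpha<0.$$

*Proof.* Let $N=2^d$. For small $\tau>0$ and $\omega\in\{\pm1\}^d$, put $\alpha_\omega=\sum_{i=1}^d\omega_i\tau^i$, and define
$$A(\alpha)=\prod_\omega\sin(\alpha-\alpha_\omega),\qquad F(\alpha)=\sum_\omega\cot(\alpha-\alpha_\omega),\qquad U(\alpha)=\sum_\omega\omega\cot(\alpha-\alpha_\omega).$$
Then $\theta=AU$ is a trigonometric polynomial with $\theta(\alpha_\omega)=A'(\alpha_\omega)\,\omega\ne0$. Since $\sum_\omega\omega=0$, we have $U\to0$ as $|\operatorname{Im}\alpha|\to\infty$. Hence $\theta$ has degree $M<N$.

The trigonometric polynomial $D=AA'=A^2F$ has degree $2N$. Since $F'<0$, the function $F$ has exactly one zero between consecutive zeros of $A$. This accounts for all $4N$ zeros of $D$ modulo $2\pi$. We have $D'=(A')^2>0$ at the zeros of $A$, and $D'=A^2F'<0$ at the zeros of $F$.

Let $\mu_-$ and $\mu_+$ put mass $1/|D'|$ at the zeros of $A$ and of $F$, respectively. If $T$ is a trigonometric polynomial of degree less than $2N$, then $T/D\to0$ as $|\operatorname{Im}\alpha|\to\infty$. Its residues in a period therefore sum to zero, that is,
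$$\int T\,d\mu_+=\int T\,d\mu_-.\tag{15}$$

Each zero of $A$ contributes $d^2$ to $\int\|\theta\|_1^2\,d\mu_-$, so this integral is $2Nd^2$. Each zero of $F$ contributes $\|U\|_1^2/|F'|$ to $\int\|\theta\|_1^2\,d\mu_+$. We compute these contributions as $\tau\to0$.

Fix $i\le d$ and signs $\omega_1,\dots,\omega_{i-1}$, and write $\alpha=\sum_{l<i}\omega_l\tau^l+\tau^iu$. Uniformly for $|u|\le1/2$, the quantity $\tau^i\cot(\alpha-\alpha_{\omega'})$ tends to $1/(u-\omega'_i)$ if $\omega'$ begins with the fixed signs, and to zero otherwise. Thus
$$\tau^iF\to2^{d-i}\Bigl(\frac1{u-1}+\frac1{u+1}\Bigr),$$
and $F$ has a zero with $u\to0$. At this zero,
$$\tau^iU\to-2^{d-i+1}e_i,\qquad\tau^{2i}|F'|\to2^{d-i+1},$$
where $e_i$ is the $i$th coordinate vector. Its contribution tends to $2^{d-i+1}$.

The $N-1$ zeros obtained in this way lie in distinct gaps between the $\alpha_\omega$. Their contributions sum in the limit to $\sum_i2^{i-1}2^{d-i+1}=Nd$. By symmetry, the remaining zero modulo $\pi$ is $\pi/2$, where $U\to0$ and $|F'|\ge N$. Hence $\int\|\theta\|_1^2\,d\mu_+\to2Nd$.

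Since $\lambda^2d>1$, we can fix $\tau$ such that
$$\int\|\theta\|_1^2\,d\mu_+<\lambda^2\int\|\theta\|_1^2\,d\mu_-.$$
Let $a_\pm$ be the Fejér means of $\mu_\pm$ of a common, sufficiently high order. They are nonnegative and preserve the strict inequality. The frequency condition follows from (15). ∎

**Proposition 6 (Polynomials from inner neurons).** *Let $1/\sqrt d<\lambda<1$ and $k\ge1$. Every real polynomial $P$ of degree at most $k$ with $\|P\|_{L^\infty}\le1$ is within uniform distance $e^{-k}$ of $\mathcal G_n(\lambda)$ for some $n\le e^{Ck}$.*

*Proof.* **Step 1: a mean-value formula.** Take $\theta$, $M$ and $a_\pm$ from Lemma 5, and put $\zeta=e^{\mathrm i\alpha}$. The frequency condition gives $a_+-a_-=\operatorname{Re}a(\zeta)$ for a polynomial $a$ divisible by $\zeta^{2M+1}$.

The coefficient $\xi^0\in\mathbb C^d$ of $\zeta^{-M}$ in $\theta$ is nonzero. Choose $i$ with $\xi^0_i\ne0$, and put $\xi=\xi^0/\xi_i^0$. For $y\in\mathbb R^d$, let $\theta^y=\theta+\theta_i\,y$. Its coefficient of $\zeta^{-M}$ is $\xi_i^0(\xi+y)$.

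The continuous function $(a_+-\lambda^2a_-)\|\theta\|_1^2$ has negative mean, say $-3c_0$. Add $3c_0$ to it, and approximate the result within $c_0$ by a real trigonometric polynomial of mean zero. The latter equals $\operatorname{Re}z(\zeta)$ for a polynomial $z$ with $z(0)=0$. By continuity there is $\eta\in(0,1)$ such that
$$(a_+-\lambda^2a_-)\|\theta^y\|_1^2-\operatorname{Re}z\le-c_0\qquad\text{for all }\alpha\text{ and all }y\in[-\eta,\eta]^d.\tag{16}$$

For $0\le j\le k\le R$, define the profiles
$$h_\alpha(t)=\bigl(\zeta^Mt/\xi_i^0\bigr)^j\exp\bigl(R\,[a(\zeta)t^2-z(\zeta)]\bigr).$$
The function $h_\alpha(\langle\theta^y(\alpha),x\rangle)$ extends to an entire function of $\zeta$, and its exponent vanishes at $\zeta=0$. With $\langle\cdot,\cdot\rangle$ extended bilinearly, the mean-value property gives
$$\langle\xi+y,x\rangle^j=\frac1{2\pi}\int_0^{2\pi}h_\alpha\bigl(\langle\theta^y(\alpha),x\rangle\bigr)\,d\alpha.\tag{17}$$
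Since $a_\pm\ge0$, inequality (16) implies
$$|h_\alpha(t)|\le C^ke^{-c_0R}\qquad\text{when }\lambda\|\theta^y(\alpha)\|_1\le|t|\le\|\theta^y(\alpha)\|_1.\tag{18}$$

**Step 2: discretization.** For $x\in B$ we have $|\langle\theta^y,x\rangle|\le\|\theta^y\|_1\le C$. On this range, the derivatives of $h_\alpha(t)$ in $\alpha$ and $t$ are at most $e^{CR}$.

Replace the integral in (17) by a Riemann sum with $L$ nodes. Replace each profile by its piecewise linear interpolant at $L$ equally spaced knots from $-\lambda\|\theta^y\|_1$ to $\lambda\|\theta^y\|_1$, extended by constants. A node with $\theta^y=0$ contributes only a constant.

The result is a network with complex coefficients and at most $L^2$ neurons, all inner. By (18), its uniform error is at most $e^{CR}/L+2C^ke^{-c_0R}$. For a suitable $L\le e^{C'R}$, this is at most $3C^ke^{-c_0R}$.

**Step 3: from powers to polynomials.** Let $\Gamma$ be the equally spaced grid in $[-\eta,\eta]^d$ with $k+1$ points per side, and let $L_y$, $y\in\Gamma$, be its Lagrange basis. The one-dimensional denominators have modulus
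$$(2\eta/k)^k\,l!\,(k-l)!\ge(\eta/e)^k.$$
Hence the coefficients of $v\mapsto L_y(v-\xi)$ are at most $C^k$. Compare coefficients of $v$ in
$$\langle v,x\rangle^j=\sum_{y\in\Gamma}L_y(v-\xi)\,\langle\xi+y,x\rangle^j.$$
This expresses every monomial in $x$ of degree $j\le k$ through the powers (17), with coefficients at most $C^k$. Lagrange interpolation on a grid in $B$ likewise bounds the coefficients of $P$ by $C^k$.

Thus $P$ is a combination of at most $(k+1)^{d+1}$ powers (17), whose coefficients have total modulus at most $C^k$. Apply Step 2 to each power with $R=C_1k$, for a large constant $C_1$, and take the real part of the sum. ∎

**Theorem 7 (Sharp rates).** *Let $1/\sqrt d<\lambda<1$ and $n\ge2$. For $f$ and $q$ as in Theorem 3,*
$$\inf_{g\in\mathcal G_n(\lambda)}\|f-g\|_{L^q}\asymp(\log n)^{-1-1/q}.$$
*Moreover $E_{n,0}(\lambda)\asymp1/\log n$, and for $2\le m\le n$,*
$$\frac c{\max\{\log n,(m\log m)^{1/d}\}}\le E_{n,m}(\lambda)\le\frac C{\max\{\log n,m^{1/d}\}}.$$

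*Proof.* The lower bounds follow from Theorems 3 and 4. For the upper bounds we may assume that $n$ is large, and we apply Proposition 6 with $k=\lfloor c\log n\rfloor$.

By Jackson's theorem, the best $L^q[-1,1]$ error by polynomials of degree $k$ is at most a constant times the second $L^q$ modulus of smoothness at $1/k$ (DeVore and Lorentz, 1993, Chapter 7). For $s\mapsto(s-t)_+$, this modulus is $O(k^{-1-1/q})$. The approximating polynomial has bounded $L^1$ norm, so its uniform norm is $O(k^2)$ by Markov's polynomial inequality. For fixed $w$ with $\|w\|_1=1$, the variable $\langle w,x\rangle$ has bounded density on $[-1,1]$ when $x$ is uniform on $B$. Summing over the neurons of $f$ and using Proposition 6 gives error $O(k^{-1-1/q}+k^2e^{-k})$.

A $1$-Lipschitz function is bounded by $\sqrt d$ after subtracting a constant. By the multivariate Jackson theorem it is within uniform distance $C/k$ of a polynomial of degree $k$. Hence $E_{n,m}\le E_{n,0}\le C/\log n$.

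Finally, every network with $m$ neurons belongs to $\mathcal G_{n,m}(\lambda)$. Extend the Lipschitz target to a ball containing $B$ and apply the bound of Yang and Zhou quoted in Section 2.2. This gives $E_{n,m}\le Cm^{-1/d}$. ∎

### 4.6 Certified intersections exclude universality

**Proposition 8 (Hyperplanes meeting an ellipsoid).** *Let $\mathcal E\subset\operatorname{int}B$ be a compact ellipsoid centered at the origin. There is $c>0$ such that every network $g$ whose hyperplanes all meet $\mathcal E$ satisfies $\bigl\||x|^2-g\bigr\|_{L^1}\ge c$, whatever its width.*

*Proof.* Enlarge $\mathcal E$ slightly if it is degenerate. It is then the image of the ball of some radius $\rho<1$ under an invertible linear map $T$ that sends the unit ball into $B$.

Let $b\ge0$ be smooth, even, nonzero and supported in $\{\rho<|s|<1\}$. Its Fourier transform is even and entire. Hence $\widehat b(\sqrt{\xi\cdot\xi})$ is entire on $\mathbb C^d$, is bounded by $Ce^{|\operatorname{Im}\xi|}$, and decreases rapidly on $\mathbb R^d$. By the Paley–Wiener theorem, it is the Fourier transform of a smooth function $\psi_0$ supported in the unit ball. By the Fourier slice theorem, the integral of $\psi_0$ over a hyperplane at distance $s$ from the origin is $b(s)$.

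Thus $\psi=\psi_0\circ T^{-1}$ has zero integral over every hyperplane meeting $\mathcal E$, while $\int\psi>0$. By (2),
$$\int(|x|^2-g)\,\nabla^2\psi=2d\int\psi>0.$$
Divide by $\|\nabla^2\psi\|_{L^\infty}$. ∎

**Corollary 9 (Non-universal BN layers).** *Fix the batch, the radius $r$ and $\lambda<1$. Under each of the following conditions, the readouts of a BN layer stay at a positive $L^1$ distance from $|x|^2$, uniformly in the width.*

1. *All hyperplanes are inner and $\lambda<1/\sqrt d$.*
2. *Every hyperplane belongs to a set satisfying (C2).*
3. *Every hyperplane has $v>0$ and $|\delta|\sqrt{1+\varepsilon/v}\;s_{\max}\le\lambda r$. For $\varepsilon=0$ this is (C1).*

*Proof.* In case 1, each hyperplane meets $\lambda B$, which lies in the ball of radius $\lambda\sqrt d<1$. In case 2, it contains the point $x=\widehat W^+\widehat s/r$, where $\widehat W^+$ is the pseudoinverse, and $|x|\le\lambda$. In case 3, it contains the point $x=\delta\sqrt{v+\varepsilon}\,\Sigma w/(rv)$. This point lies in the ellipsoid $\{\lambda s_{\max}^{-1}\Sigma^{1/2}y:|y|\le1\}$, which is contained in $\lambda B$. Proposition 8 applies in each case. ∎

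**Remark 2 (Maximal counts with constant error).** Take a ReLU BN layer with $n\ge d$ normals, any $d$ of which are independent, and with small generic shifts. Every set of at most $d$ hyperplanes then satisfies (C2). By the count formula of Qi et al. (2026, Lemma 4), the window contains $\sum_{i\le d}\binom ni$ regions, the largest possible number. By Corollary 9, the error on $|x|^2$ nevertheless stays bounded away from zero as $n\to\infty$. In comparison, $d(L-1)$ axis-parallel neurons on a uniform grid approximate $|x|^2$ within $d/L^2$.

## 5 Discussion

Small offsets make hyperplanes cut and cross inside the window, and this raises the region count. They also exclude the hyperplanes that pass only through the periphery of the window. Theorems 3 and 7 measure the cost of replacing those hyperplanes. When $1/\sqrt d<\lambda<1$, replacing one of them to uniform accuracy $1/k$ takes $e^{\Theta(k)}$ inner neurons.

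Theorem 4 can be read directly from the offset distributions that Qi et al. measure. If $F$ is the empirical distribution function of the normalized offsets of a layer, then $m=n(1-F(\lambda r))$. A higher cut rate at radius $\lambda r$ therefore means a smaller $m$. Once $m\ge(\log n)^d$, this number determines the best achievable worst-case Lipschitz error on the window of radius $r$, up to a logarithmic factor. The upper tail of the offset distribution thus carries information about approximation that the region count does not.

## 6 Limitations

**Fixed dimension and margin.** The constants depend on $d$ and $\lambda$, and we have not estimated this dependence. A fixed margin is essential, because a neuron whose hyperplane does not cut the window is affine there. We do not determine the sharp rate at $\lambda=1/\sqrt d$, or whether the factor $(\log m)^{1/d}$ in Theorem 4 is needed. The exponent $4$ in Lemma 1 is not claimed to be optimal.

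**One layer on a full window.** The bounds concern affine readouts of a single layer with frozen statistics. They apply to data distributions whose density is bounded below on the window. They need not apply to compositions of layers or to data on a lower-dimensional set.

**No statement about training.** The shifts of a BN layer are trainable and may leave the inner range. Our results describe what the layer can represent for a given offset distribution. They neither prove nor refute the hypotheses of Qi et al. about trained networks.

## 7 Conclusion

The offset conditions that guarantee many local regions under BN do not guarantee efficient approximation. With any fixed margin, the cut condition makes a single excluded neuron exponentially expensive, even with unbounded weights, and the intersection condition rules out universality. For layers with normalized offsets at most $\lambda r$ and $1/\sqrt d<\lambda<1$, the resulting logarithmic rates are exact up to constants.
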